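# A Sampling Theory of Random Graph Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how much one observed graph reveals about the worst shifts of the random graph model (RGM) that produced it. We prove a sampling theorem for optimization over labellings of a dense structure. The optimum on $n$ random nodes is within $O(n^{-1/2})$ of the population optimum for node labels, and within $O(n^{-1/4})$ for edge labels. Both exponents are optimal. It follows that the exact worst-case target risk of a graph network can be estimated from one source graph per class, with no assumption on the regularity, dimension or spectrum of the RGM.

The theorem also answers two questions in property testing. The vertex sample complexity of dense Max-Cut and Max-CSP is $\Theta(\varepsilon^{-2})$, improving on $O(\varepsilon^{-4})$. Every tester for a dense graph or hypergraph property, even a nondeterministic one, can be turned into a distance estimator with only polynomial loss.

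## 1 Introduction

Graph classifiers are often trained on one population of graphs and applied to another. RGMs describe such a change in terms of a kernel, a latent distribution and a feature map. Wan, Mu and Kaski (2026) use this description to bound the target risk of message-passing networks. Their bound assumes a truncated spectrum and a regular kernel, and it involves unobserved latent quantities. Its convergence term is roughly $n^{-1/(2D+2)}$ in latent dimension $D$, and they offer it mainly as a qualitative guide. This leaves a basic question:

*Can the exact worst-case effect of an RGM shift be read from an observed graph, and how large must that graph be?*

The natural approach is to simulate the shift on the observed graph, by selecting nodes or by editing edges and features. Every shift of the model can be imitated in this way. The difficulty is the converse. An optimizer who sees the sample has $2^{\Theta(n)}$ or $2^{\Theta(n^2)}$ choices, and may exploit accidents that have no counterpart in the model. The same difficulty arises in estimating a maximum cut from a random subgraph.

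**Contributions.** We determine how much such an optimizer can overfit (Theorems 3.3 and 4.1). We deduce:

- two-sided certificates for graph domain adaptation (Theorem 3.1);
- the optimal vertex sample complexity of dense constraint satisfaction (Corollary 3.4);
- the polynomial equivalence of testing, distance estimation and nondeterministic testing in the dense model (Corollary 3.5).

**Related Works.** Keriven et al. (2020) and Maskey et al. (2022) prove convergence of graph networks on regular RGMs. Levie (2023) removes regularity by using the cut distance, whose worst-case sampling rate is $1/\sqrt{\log n}$ (Klopp and Verzelen, 2019). Levin and Chandrasekaran (2026) and Zhu et al. (2026) study transfer across sizes and domains. Our certificates are graph versions of the robust risks of Duchi and Namkoong (2021) and Sinha et al. (2018).

Estimating Max-Cut from a vertex sample goes back to Goldreich, Goldwasser and Ron (1998). Alon et al. (2003) showed that $O(\varepsilon^{-4}\log(1/\varepsilon))$ vertices suffice for Max-CSP. Rudelson and Vershynin (2007) and Mathieu and Schudy (2008) removed the logarithm. The same rate $n^{-1/4}$ appears in the sampling lemma of Borgs et al. (2008).

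Fischer and Newman (2007) proved that testable graph properties are estimable, with a tower-type loss. The problem of making this loss polynomial was studied by Fiat and Ron (2021), Hoppen et al. (2021), and Gishboliner, Kushnir and Shapira (2023). The last paper obtains a doubly exponential loss in general. Lovász and Vesztergombi (2013) proved that nondeterministically testable properties are testable. Tower-type and iterated exponential bounds followed (Gishboliner and Shapira, 2014; Karpinski and Markó, 2014). These are the best general bounds that we know of.

Our proofs borrow several ideas. Rudelson and Vershynin use decoupling and symmetrization for the cut norm. Greedy placement of nodes and enumeration on a small subsample appear in Goldreich et al. and in Mathieu and Schudy. Lemma B.2 is a form of the Blackwell–Le Cam randomization criterion, and Appendix C uses Dudley's chaining.

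## 2 Preliminaries

Write $[n]=\{1,\dots,n\}$ and $\mu F=\int F\,d\mu$. Graphs are simple, with adjacencies $a_{ij}$ and node features $z_i$ in a fixed finite set $\mathcal A$. The subgraph induced on $I$ is $G[I]$.

**Definition 2.1 (Random Graph Model).** An RGM $\Gamma=(W,P,f)$ consists of a probability space $(\mathcal X,P)$, a symmetric measurable $W:\mathcal X^2\to[0,1]$ and a measurable $f:\mathcal X\to\mathcal A$. To generate $G_n\sim\Gamma$, draw $x_1,\dots,x_n$ independently from $P$, set $z_i=f(x_i)$, and draw independent edges $a_{ij}\sim\mathrm{Bernoulli}(W(x_i,x_j))$. We identify triples that generate the same graph laws.

Wan et al. observe the weights $W(x_i,x_j)$ and real features instead. Theorem 3.3 below allows such inputs as well.

**Definition 2.2 (Network).** A *term* is a real function of node variables, built by finitely many uses of three rules.

1. Any $[-1,1]$-valued function of the data carried by a tuple of variables is a term, called an *atom*.
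2. If $t_1,\dots,t_p$ are terms and $\varphi$ is locally Lipschitz, then $\varphi(t_1,\dots,t_p)$ is a term.
3. The average of a term over one variable is a term.

A *network* $\Phi$ is a term with no free variables. It is *smooth* if every $\varphi$ is $C^\infty$. It is *linear of order $k$* if it is one atom averaged over $k$ variables.

On a graph, the data are the features and adjacencies of the tuple. This is a normalized form of the tensor language of Geerts and Reutter (2022). It covers message-passing and higher-order networks with mean aggregation, provided degree normalizations are kept away from zero. The loss of an arbitrary classifier of $k$-node graphs, averaged over $k$-tuples, is a linear network.

Throughout, $\Lambda$ is a constant that may change from line to line. It depends only on the syntax tree, on local bounds for the maps $\varphi$ and their derivatives, and on $|\mathcal A|$ and the parameters $\kappa,\lambda,r,q$ introduced below.

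**Proposition 2.3.** *For every network and every RGM, the limit $\Phi(\Gamma)=\lim_n\mathbb E\Phi(G_n)$ exists, and $\mathbb E|\Phi(G_n)-\Phi(\Gamma)|\le\Lambda n^{-1/2}$.*

This elementary fact is proved in Appendix A.

**Problem Formulation.** Each class $j\in[C]$ has a source model $\Gamma_S^j$ and a target model $\Gamma_T^j$. The loss of a hypothesis $h$ on class $j$ is a network $\Phi_h^j$, and its target risk is $\epsilon_T(h)=C^{-1}\sum_j\Phi_h^j(\Gamma_T^j)$. For a classifier of $k$-node graphs this is exactly the expected loss. We observe one $n$-node source graph per class and no target data.

**Problem Setting.** Fix a class, with source model $\Gamma_S$ and observed graph $G$. We consider two kinds of shift.

For $\kappa\ge1$, call $\Gamma_T$ a *$\kappa$-bounded latent shift* if the two models can be written as $(W,P_S,f)$ and $(W,P_T,f)$ with $P_T\le\kappa P_S$. The worst-case risk over these shifts, and its empirical version, are
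$$R_\kappa(\Phi)=\sup_{\Gamma_T}\Phi(\Gamma_T),\qquad \widehat R_\kappa(\Phi)=\max_{|I|\ge n/\kappa}\Phi(G[I]).$$

A *general shift* may change all three components. Its size $\Delta(\Gamma_S,\Gamma_T)$ is the infimum of $\Pr(a_{12}\ne a'_{12})+\Pr(z_1\ne z'_1)$ over exchangeable couplings of the two infinite random graphs. For graphs $G,G'$ on $[n]$, put
$$\delta(G,G')=n^{-2}\#\{(i,j):a_{ij}\ne a'_{ij}\}+n^{-1}\#\{i:z_i\ne z_i'\}.$$
For $\lambda\ge0$, define
$$U_\lambda(\Phi)=\sup_{\Gamma_T}\{\Phi(\Gamma_T)-\lambda\Delta(\Gamma_S,\Gamma_T)\},\qquad \widehat U_\lambda(\Phi)=\max_{G'}\{\Phi(G')-\lambda\delta(G,G')\}.$$

**Model Assumptions.** Nothing beyond measurability is assumed about the RGMs.

## 3 Main Results

**Theorem 3.1 (Main Theorem).** *Let $G\sim\Gamma_S$ have $n$ nodes, let $\mathcal H$ be a finite set of networks, let $0<\rho<1$, and put $\eta=\sqrt{\log(2|\mathcal H|/\rho)/n}$. Each of the following holds with probability at least $1-\rho$, simultaneously for all $\Phi\in\mathcal H$.*

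1. $|\widehat R_\kappa(\Phi)-R_\kappa(\Phi)|\le\Lambda\eta$.
2. *If the networks are smooth, then $|\widehat U_\lambda(\Phi)-U_\lambda(\Phi)|\le\Lambda(n^{-1/4}+\eta)$. For linear networks of order $k$ one may take $\Lambda=O_{|\mathcal A|}((1+\lambda)k^3)$.*

**Implication I (latent shift).** The worst latent shift has the same effect as the worst large induced subgraph, up to a root-$n$ error. The shift need not be small.

**Implication II (general shift).** By definition, $U_\lambda(\Phi)$ is the smallest number for which
$$\Phi(\Gamma_T)\le U_\lambda(\Phi)+\lambda\Delta(\Gamma_S,\Gamma_T)$$
holds for all targets. So one source graph determines the tightest transfer bound of each slope. For featureless models sharing a kernel that is $L$-Lipschitz in each argument, coupling the latent points gives $\Delta\le2L\,\mathcal W_1(P_S,P_T)$. This yields a latent Wasserstein bound.

**Implication III (arbitrary classifiers).** For any classifier of $k$-node graphs, a source graph of size polynomial in $k$ suffices.

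**Corollary 3.2.** *Let $\hat h$ minimize $C^{-1}\sum_j\widehat R_\kappa(\Phi_h^j)$ over a finite hypothesis class $\mathcal H$. With probability at least $1-\rho$, for all $\kappa$-bounded latent shifts of the classes,*
$$\epsilon_T(\hat h)\le\min_{h\in\mathcal H}\frac1C\sum_jR_\kappa(\Phi_h^j)+\Lambda\sqrt{\frac{\log(2C|\mathcal H|/\rho)}{n}}.$$

To prove this, apply Theorem 3.1 to each class and compare $\hat h$ with the minimizer on the right. The first term on the right is the exact minimax target risk over $\mathcal H$.

### 3.1 Sampling an Optimization Problem

A *population* is a finite probability space $(V,P)$. Fix an alphabet $\Sigma$ of size $q\ge2$. A *labelling of arity $r$* is a map $c:V^r\to\Sigma$. Atoms may now depend arbitrarily on their variables in $V$ and on the labels of all $r$-tuples formed from those variables, with repetitions allowed.

More generally, let $\Omega$ be a finite set whose points have *locations* in $V$. Given a probability measure $\omega$ on $\Omega$ and $c:\Omega^r\to\Sigma$, we evaluate $\Phi(\omega,c)$ by averaging under $\omega$, with the atoms reading locations and labels. A sample $x=(x_1,\dots,x_n)$ is the case $\Omega=[n]$, with the uniform measure and with $i$ located at $x_i$. Put
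$$\mathrm{OPT}(P)=\max_{c:V^r\to\Sigma}\Phi(P,c),\qquad \mathrm{OPT}(x)=\max_{c:[n]^r\to\Sigma}\Phi(\mathrm{Unif}[n],c).$$

**Theorem 3.3 (Sampling Theorem).** *Let $\Phi$ be a network with labels of arity $r$, assumed smooth if $r\ge2$. Suppose $P(v)\le1/n$ for all $v$, and draw $x_1,\dots,x_n$ independently from $P$. Then*
$$\big(\mathbb E|\mathrm{OPT}(x)-\mathrm{OPT}(P)|^2\big)^{1/2}\le\Lambda\,n^{-1/(2\cdot r!)}.$$
*If $\Phi$ is linear of order $k$, one may take $\Lambda=O_{r,q}(k^{r+1})$.*

For $r=1$ (Appendix B), we split the sample at random after its optimal labelling has been chosen, and lift each part to the population by convex duality. The parts come from one labelling, so their lifts are nearly interchangeable.

For $r\ge2$ (Appendix C), we replace the sampled nodes one at a time by copies of the population. Labelling the tuples at a new node is a problem of arity $r-1$. By induction, its value is nearly determined by a small subsample, which limits overfitting.

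### 3.2 Dense Constraint Satisfaction

**Corollary 3.4.** *Consider a constraint satisfaction problem on $N$ variables over $q$ letters, with a payoff in $[0,1]$ for each $k$-tuple. Its optimum can be estimated within $\varepsilon N^k$, with probability $2/3$, from the subproblem on $O_q(k^4/\varepsilon^2)$ random variables. In particular, $O(\varepsilon^{-2})$ vertices suffice for Max-Cut.*

This follows from the case $r=1$ and Chebyshev's inequality. If $N$ is smaller than the sample size, read the whole input. Theorem 4.1 shows that the order $\varepsilon^{-2}$ is necessary.

### 3.3 Testing and Estimation

Consider $r$-uniform hypergraphs on $N$ vertices. A *certificate* labels each ordered $r$-tuple of distinct vertices with a letter of $\Sigma$. Its *shadow* is the hypergraph obtained by applying a fixed symmetric rule to the labels on each $r$-set. The distance between two hypergraphs, or two certificates, is the fraction of $r$-sets on which they differ.

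Properties are nonempty and invariant under vertex permutations. An *$\varepsilon$-tester* queries $r$-sets, possibly adaptively. It accepts objects with the property and rejects objects $\varepsilon$-far from it, each with probability at least $2/3$.

**Corollary 3.5.** *Let $\mathcal P$ be a hypergraph property. Suppose that $\mathcal P$ has an $\varepsilon$-tester with $Q\ge1$ queries, or that $\mathcal P$ is the set of shadows of a certificate property $\mathcal Q$ with such a tester. Put $k=Q\log(2/\varepsilon)$. Then $\mathrm{dist}(G,\mathcal P)$ can be estimated within $2\varepsilon$, with probability $2/3$, from*
$$n=O_{r,q}\big((k^{r+1}/\varepsilon)^{2\cdot r!}\big)$$
*random vertices. For graphs this is $O_q(k^{12}\varepsilon^{-4})$.*

*Proof.* The first case reduces to the second. Use binary labels, declare an edge when all its orderings are labelled $1$, and let $\mathcal Q$ consist of the certificates whose shadow lies in $\mathcal P$.

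Repeat the tester until its error probability is at most $\varepsilon$. It then touches at most $k'=O_r(k)$ vertices, where we take $k'\ge r$. As in Goldreich and Trevisan (2003), run it on a randomly permuted input. Its rejection probability $\mathrm{rej}(c)$ is then the mean of a $[0,1]$-valued function of the labels on $k'$ distinct uniform vertices. Define
$$M(G)=\min_c\{\mathrm{dist}(G,\mathrm{shadow}(c))+\mathrm{rej}(c)\}.$$

The best $c\in\mathcal Q$ gives $M(G)\le\mathrm{dist}(G,\mathcal P)+\varepsilon$. Conversely, if $c$ is $\varepsilon$-far from $\mathcal Q$, then $\mathrm{rej}(c)\ge1-\varepsilon$. Otherwise the first term is at least $\mathrm{dist}(G,\mathcal P)-\varepsilon$. Hence $|M(G)-\mathrm{dist}(G,\mathcal P)|\le\varepsilon$.

Up to an error $O(k'^2/N)$ from repeated vertices, $-M(G)/2$ is the optimum of a linear network of order $k'$. If $N\le n$, read all of $G$. Otherwise apply Theorem 3.3 and Chebyshev's inequality. ∎

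## 4 Optimality

Neither of the first two exponents in Theorem 3.3 can be improved, whatever estimator is used.

**Theorem 4.1.** *There are constants $c,c'>0$ and $q$ with the following properties.*

1. *No estimator based on $n$ independent uniform vertices approximates the Max-Cut density of every graph within $cn^{-1/2}$ with probability $2/3$.*
2. *For infinitely many $n$, there are a set $V$ and a linear network of order $4$, with $q$ labels of arity $2$, for which the following holds. No estimator based on $x_1,\dots,x_n\sim P$ approximates $\mathrm{OPT}(P)$ within $n^{-1/4}(\log n)^{-c'}$ with probability $2/3$ for every $P$ with masses at most $1/n$.*

So optimization over edges is strictly harder to estimate than optimization over nodes. The construction in Appendix E stores about $\sqrt n$ messages, each of length about $\sqrt n$, in the edge labels. Each sampled node checks one linear equation about one message.

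## 5 Conclusion

The worst-case effect of an RGM shift is visible in one source graph, at a rate that does not depend on the model. The results concern dense graphs and sample size, and we make no claim of polynomial running time. For nonlinear networks, $\Lambda$ may grow rapidly with depth. We have not shown that $n^{-1/4}$ is optimal for the particular certificate $\widehat U_\lambda$, and the best exponents for $r\ge3$ remain open.

## References

- N. Alon, W. Fernandez de la Vega, R. Kannan, M. Karpinski. Random sampling and approximation of MAX-CSPs. *JCSS*, 2003.
- E. Ben-Sasson, M. Sudan. Short PCPs with polylog query complexity. *SIAM J. Comput.*, 2008.
- C. Borgs, J. Chayes, L. Lovász, V. Sós, K. Vesztergombi. Convergent sequences of dense graphs I. *Adv. Math.*, 2008.
- I. Dinur. The PCP theorem by gap amplification. *JACM*, 2007.
- J. Duchi, H. Namkoong. Learning models with uniform performance via distributionally robust optimization. *Ann. Statist.*, 2021.
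- N. Fiat, D. Ron. On efficient distance approximation for graph properties. *SODA*, 2021.
- E. Fischer, I. Newman. Testing versus estimation of graph properties. *SIAM J. Comput.*, 2007.
- F. Geerts, J. Reutter. Expressiveness and approximation properties of graph neural networks. *ICLR*, 2022.
- L. Gishboliner, N. Kushnir, A. Shapira. Testing versus estimation of graph properties, revisited. *RANDOM*, 2023.
- L. Gishboliner, A. Shapira. Deterministic vs non-deterministic graph property testing. *Israel J. Math.*, 2014.
- O. Goldreich, S. Goldwasser, D. Ron. Property testing and its connection to learning and approximation. *JACM*, 1998.
- O. Goldreich, L. Trevisan. Three theorems regarding testing graph properties. *Random Struct. Algorithms*, 2003.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- C. Hoppen, Y. Kohayakawa, R. Lang, H. Lefmann, H. Stagni. On the query complexity of estimating the distance to hereditary graph properties. *SIAM J. Discrete Math.*, 2021.
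- O. Kallenberg. *Probabilistic Symmetries and Invariance Principles*. Springer, 2005.
- M. Karpinski, R. Markó. Complexity of nondeterministic graph parameter testing. Preprint, 2014.
- N. Keriven, A. Bietti, S. Vaiter. Convergence and stability of graph convolutional networks on large random graphs. *NeurIPS*, 2020.
- O. Klopp, N. Verzelen. Optimal graphon estimation in cut distance. *PTRF*, 2019.
- R. Levie. A graphon-signal analysis of graph neural networks. *NeurIPS*, 2023.
- E. Levin, V. Chandrasekaran. Any-dimensional learning by sampling. arXiv:2607.07680, 2026.
- L. Lovász, K. Vesztergombi. Non-deterministic graph property testing. *Combin. Probab. Comput.*, 2013.
- S. Maskey, R. Levie, Y. Lee, G. Kutyniok. Generalization analysis of message passing neural networks on large random graphs. *NeurIPS*, 2022.
- C. Mathieu, W. Schudy. Yet another algorithm for dense max cut: go greedy. *SODA*, 2008.
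- A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.
- M. Rudelson, R. Vershynin. Sampling from large matrices. *JACM*, 2007.
- A. Sinha, H. Namkoong, J. Duchi. Certifying some distributional robustness with principled adversarial training. *ICLR*, 2018.
- Z. Wan, T. Mu, S. Kaski. A theory of random graph shift in truncated-spectrum vRKHS. arXiv:2602.23880, 2026.
- J. Zhu et al. When do graph foundation models transfer? A data-centric theory. arXiv:2605.29828, 2026.

# Supplementary Material

## A Fixed Labels

Number the averages of $\Phi$ as *slots* $1,\dots,d$, so that each average precedes those inside it. Fix a labelled set $\Omega$, and let $\Phi(\gamma_1,\dots,\gamma_d)$ be the value when slot $j$ averages under $\gamma_j$.

Let $t_j(y,z)$ be the term averaged in slot $j$. Here $z$ is its own variable and $y$ lists the variables of the enclosing slots, whose product measure is $\gamma_{\rm out}$. Let $B$ bound all subterms. If $\gamma$ and $\gamma'$ differ only in slot $j$, propagating the change up the syntax tree gives
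$$|\Phi(\gamma)-\Phi(\gamma')|\le K\int\big|(\gamma_j-\gamma_j')\,t_j(y,\cdot)\big|\,\gamma_{\rm out}(dy),\tag{1}$$
where $K$ bounds the products of Lipschitz constants along the tree. In the linear case, $K=B=1$ and $d=k$.

In particular, altering the data at one of $n$ equally weighted nodes changes $\Phi$ by at most $2KBd/n$. To see this, regard the old and new node as two points, and move mass $1/n$ between them in each slot.

**Lemma A.1.** *Let $\hat\nu=\sum_iw_i\delta_{Y_i}$ be a random probability measure on $\Omega$, with independent $Y_i$ and deterministic weights $w_i\le w$. Let $\nu=\mathbb E\hat\nu$. Then $\mathbb E|\Phi(\hat\nu)-\Phi(\nu)|\le KBd(\sqrt w+2dw)$.*

*Proof.* Replace $\nu$ by $\hat\nu$ in slots $1,\dots,d$, in this order, and use (1). At step $j$ the term $t_j$ still uses $\nu$, so it is deterministic. Expand $\gamma_{\rm out}$ as a weighted sum over index tuples, and condition on the at most $d$ variables $Y_i$ that form $y$. Their summands in $(\hat\nu-\nu)t_j(y,\cdot)$ contribute at most $2Bdw$. The other summands are independent and centred, with total variance at most $B^2w$. ∎

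In the setting of Theorem 3.3, we record three consequences. Each holds with $\Lambda=O(k^2)$ in the linear case.

First, restricting an optimal labelling to the sample gives $\mathbb E\,\mathrm{OPT}(x)\ge\mathrm{OPT}(P)-\Lambda/\sqrt n$. Second, bounded differences give $\operatorname{Var}\mathrm{OPT}(x)\le\Lambda^2/n$. It therefore remains only to bound $\mathbb E\,\mathrm{OPT}(x)$ from above.

Third, if the location has law $P$ under $\omega$, then for every labelling $c$,
$$\Phi(\omega,c)\le\mathrm{OPT}(P)+\Lambda/\sqrt n.\tag{2}$$
Indeed, for each $v$ of positive mass, independently draw $Y_v$ from $\omega$ conditioned on location $v$. These points induce a labelling of $V$. Now apply Lemma A.1 with weights $P(v)\le1/n$.

**Limits.** Let $H$ be an $N$-node graph with finitely many node and edge colours, and let $H[m]$ be induced on $m$ distinct random nodes. Lemma A.1 gives
$$|\Phi(H)-\mathbb E\Phi(H[m])|\le\Lambda/\sqrt m+\Lambda m^2/N.\tag{3}$$
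Hence, for every exchangeable law $\mathbb L$ of infinite coloured graphs, the means on $m$ nodes converge to a limit $\Phi(\mathbb L)$, with error at most $\Lambda/\sqrt m$. This error is uniform in $\mathbb L$, which has two consequences.

- The value $\Phi(\mathbb L)$ is affine under mixtures.
- If exchangeable graphs $H_N$ converge to $\mathbb L$ in finite-dimensional distributions, then $\mathbb E\Phi(H_N)\to\Phi(\mathbb L)$.

An RGM graph is generated by $n$ independent blocks of randomness. The $i$-th block holds $x_i$ and the edge coins joining $i$ to earlier nodes, and it affects only data at node $i$. Bounded differences now complete the proof of Proposition 2.3.

## B Proof of Theorem 3.3 for Node Labels

When $r=1$, a labelled measure is simply a law on $Z=V\times\Sigma$. For a class $\mathcal F$ of functions and independent uniform signs $\sigma_i$, put
$$\mathfrak r(\mathcal F)=\sup_b\ \sup_{z_1,\dots,z_b}\ \frac1{\sqrt b}\,\mathbb E\sup_{F\in\mathcal F}\sum_{i\le b}\sigma_iF(z_i).$$
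Its standard properties (R1)–(R4) are listed in Appendix F. For a symmetric class, write $\|\mu\|_{\mathcal F}=\sup_{F\in\mathcal F}\mu F$.

Given laws $\beta=(\beta_i)_{i\ne j}$ on $V$, let $\mathcal F_j(\beta)$ consist of the functions
$$z\mapsto\int w(y)\,t_j(y,z)\,\gamma_{\rm out}(dy).$$
Here $|w|\le1$, and each $\gamma_i$ with $i\ne j$ is any law on $Z$ with location marginal $\beta_i$. For such laws, (1) shows that changing slot $j$ costs at most $K\|\gamma_j-\gamma'_j\|_{\mathcal F_j(\beta)}$.

**Lemma B.1.** *For every $\beta$, $\mathfrak r(\mathcal F_j(\beta))\le\Lambda$. In the linear case the bound is $\sqrt{2k\log q}$.*

*Proof.* Take a subterm of $t_j$, and fix the locations and labels of its free variables other than $z$. As the $\gamma_i$ vary, we obtain a class of functions of $z$. We bound its complexity by induction on the subterm, uniformly in the fixed values.

An atom gives a single function, of complexity zero. A Lipschitz map is handled by (R3). For an average in slot $i$, the class lies in
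$$\sum_v\beta_i(v)\operatorname{conv}\bigcup_{a\in\Sigma}\mathcal G_{v,a},$$
where $\mathcal G_{v,a}$ is the class obtained by setting the averaged variable to $(v,a)$. So (R1) and (R2) apply. The outer integral is handled in the same way, with a union over the sign and the labels of $y$.

In the linear case, fix the other $k-1$ locations all at once. The integrand is then a convex combination of at most $2q^{k-1}\le q^k$ fixed functions, and (R2) gives the stated bound. ∎

**Lemma B.2 (Lifting).** *Let $\mathcal F$ be a bounded symmetric class on $Z$, and draw $x_1,\dots,x_b$ independently from $P$. There is $\xi=\xi(x)$, with $\mathbb E\xi\le3q\,\mathfrak r(\mathcal F)/\sqrt b$, such that the following holds. For every $s\in\Sigma^b$, some law $\nu$ on $Z$ with location marginal $P$ satisfies*
$$\Big\|\frac1b\sum_i\delta_{(x_i,s_i)}-\nu\Big\|_{\mathcal F}\le\xi.$$

*Proof.* By (R1) we may assume that $\mathcal F$ is compact and convex. Put $F^*(v)=\max_aF(v,a)$. By the finite-dimensional minimax theorem, the smallest achievable distance is
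$$\max_F\Big[\frac1b\sum_iF(x_i,s_i)-PF^*\Big]\le\max_F\Big[\frac1b\sum_iF^*(x_i)-PF^*\Big]=:\xi.$$
By (R3), the class $\{F^*\}$ has complexity at most $\sqrt2\,q\,\mathfrak r(\mathcal F)$. Now apply (R4). ∎

We turn to the theorem. We may assume $n\ge d\ge1$, and we put $b=\lfloor n/d\rfloor$. Let $s=s(x)$ be an optimal labelling, and let $\mu$ be the empirical law of the pairs $(x_i,s_i)$. Independently of $x$, choose uniformly random disjoint $b$-subsets $S_1,\dots,S_d$ of $[n]$. Let $\mu_j$ be the empirical law on $S_j$, and let $P_j$ be its location marginal.

**Step 1: split.** Fix $x$, and replace $\mu$ by $\mu_j$ in slot $j$, for $j=1,\dots,d$. At step $j$, the term $t_j$ is deterministic. Given the indices selected by the enclosing slots, $S_j$ is a uniform $b$-subset of the remaining indices. The resulting bias is at most $2Bd/n$, and the variance is at most $B^2/b$. By (1),
$$\mathbb E|\Phi(\mu)-\Phi(\mu_1,\dots,\mu_d)|\le3KBd/\sqrt b.$$

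**Step 2: lift.** Let $\mathcal F=\bigcup_j\mathcal F_j(P,\dots,P)$. Let $\mathcal F^{(j)}=\mathcal F\cup\mathcal F_j(\beta)$, where $\beta_i=P$ for $i<j$ and $\beta_i=P_i$ for $i>j$. By Lemma B.1 and (R2), these classes have complexity at most some $\mathfrak r_0\le\Lambda$. In the linear case, $\mathfrak r_0=O_q(\sqrt k)$.

Given the sets $S_1,\dots,S_d$, the class $\mathcal F^{(j)}$ depends only on the locations outside $S_j$. It does not depend on the labels. So Lemma B.2 applies conditionally to $(x_i)_{i\in S_j}$. It gives laws $\nu_j$, with location marginal $P$, such that
$$\mathbb E\|\mu_j-\nu_j\|_{\mathcal F^{(j)}}\le3q\mathfrak r_0/\sqrt b.$$
Replacing the slots in order,
$$\mathbb E|\Phi(\mu_1,\dots,\mu_d)-\Phi(\nu_1,\dots,\nu_d)|\le3Kdq\mathfrak r_0/\sqrt b.$$

**Step 3: merge.** For fixed $x$, each $\mu_j$ is a sample without replacement from $\mu$. So (R4) gives $\mathbb E\|\mu_j-\mu\|_{\mathcal F}\le2\mathfrak r_0/\sqrt b$. By the triangle inequality,
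$$\mathbb E\|\nu_j-\nu_1\|_{\mathcal F}\le(6q+4)\mathfrak r_0/\sqrt b.$$
All the $\nu_j$ have location marginal $P$, so the class $\mathcal F$ controls each replacement of $\nu_j$ by $\nu_1$. Hence
$$\mathbb E|\Phi(\nu_1,\dots,\nu_d)-\Phi(\nu_1,\dots,\nu_1)|\le Kd(6q+4)\mathfrak r_0/\sqrt b.$$

Combine the three steps and apply (2) to $\nu_1$. This gives $\mathbb E\,\mathrm{OPT}(x)\le\mathrm{OPT}(P)+\Lambda/\sqrt n$. In the linear case, $d\,\mathfrak r_0/\sqrt b=O_q(k^2/\sqrt n)$. ∎

## C Proof of Theorem 3.3 for Higher Arity

Let $r\ge2$, and assume the theorem for arity $r-1$, with exponent $a=1/(2\cdot(r-1)!)$. We may assume $n\ge4$.

### C.1 The Influence of One Node

For each term $t$, define a term $t'$ with one extra free variable $y$. Set $t'=0$ for atoms, and
$$\varphi(t_1,\dots,t_p)'=\sum_i\partial_i\varphi(t_1,\dots,t_p)\,t_i',\qquad(\operatorname{avg}_zt)'=t|_{z=y}-\operatorname{avg}_zt+\operatorname{avg}_zt'.$$
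Let $\omega$ and $\beta$ be probability measures on a labelled set. The chain rule and Taylor's theorem give
$$\Big|\Phi\big((1-\tau)\omega+\tau\beta\big)-\Phi(\omega)-\tau\int\Phi'(y;\omega)\,\beta(dy)\Big|\le\Lambda\tau^2\qquad(0\le\tau\le1),\tag{4}$$
where all averages in $\Phi'$ use $\omega$. In the linear case, the constant is $O(k^2)$, and $\Phi'/(2k)$ is linear of order $k$ for each fixed $y$.

Let $y$ be a new point with location $v$. Its *link* consists of the labels of the tuples formed from $y$ and points of $\operatorname{supp}\omega$ that contain $y$. The tuple $(y,\dots,y)$ has $q$ possible labels.

The rest of the link can be encoded as a labelling of arity $r-1$ over $\Sigma^{2^r}$. Use one coordinate for each set of positions occupied by $y$, and pad the other entries to length $r-1$ by repeating the last one. Absorb the labels among old points into the atoms. Then maximizing $\Phi'(y;\omega)$ over links is a maximum of $q$ smooth problems of arity $r-1$.

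### C.2 Replacing the Sample

Let $\Omega=[n]\times(V\cup\{*\})$. The point $(i,v)$ has location $v$, and $(i,*)$ has location $x_i$. Write $P^{(i)}$ for the copy of $P$ on $\{i\}\times V$, and put
$$\omega_l=\frac1n\Big(\sum_{i\le l}P^{(i)}+\sum_{i>l}\delta_{(i,*)}\Big),\qquad \omega_l^-=\frac1{n-1}\Big(\sum_{i<l}P^{(i)}+\sum_{i>l}\delta_{(i,*)}\Big).$$

We build a labelling $c=c(x)$ of $\Omega^r$. Start with an optimal labelling of the starred points, so that $\Phi(\omega_0)=\mathrm{OPT}(x)$. For $l=1,\dots,n$, let $\psi_l(v)$ be the maximum of $\Phi'(y;\omega_l^-)$ over links of a new point $y$ at location $v$. Give each $(l,v)$ a maximizing link, and label the other new tuples arbitrarily. No label is ever overwritten. At the end, fill in all unused labels arbitrarily.

Both $\omega_{l-1}$ and $\omega_l$ perturb $\omega_l^-$ with $\tau=1/n$. By (4),
$$\Phi(\omega_{l-1})-\Phi(\omega_l)\le\frac{\psi_l(x_l)-P\psi_l}{n}+\frac\Lambda{n^2}.$$
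Sum over $l$ and apply (2) to $\omega_n$:
$$\mathrm{OPT}(x)\le\mathrm{OPT}(P)+\frac\Lambda{\sqrt n}+\frac1n\sum_l\big(\psi_l(x_l)-P\psi_l\big).\tag{5}$$
Here $\Lambda=O(k^2)$ in the linear case. The last sum is not centred, because $\psi_l$ depends on all of $x$ through $c$.

### C.3 Bounding the Dependence

Let $M$ be the largest power of two not exceeding $n^{1/r}$. Independently of $x$, draw *probes* $(i_t,v_t)$, for $t\le M$, independently from $\mathrm{Unif}[n]\otimes P$. Put $I=\{i_1,\dots,i_M\}$.

At step $l\notin I$, probe $t$ represents the point $(i_t,v_t)$ if $i_t<l$, and the point $(i_t,*)$ if $i_t>l$. Conditionally on $l\notin I$, these points are independent draws from $\omega_l^-$.

For $m\le M$, let $\psi_l^m(v)$ be the optimum of the link problem on the sample formed by the first $m$ of these points. Set $\psi_l^m=0$ if $l\in I$. The masses of $\omega_l^-$ are at most $1/(n-1)\le1/m$, and $\Pr(l\in I)\le M/n\le1/m$. So the induction hypothesis gives, for every fixed $x$, $l$ and $v$,
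$$\mathbb E_{\rm probes}|\psi_l^m(v)-\psi_l(v)|^2\le\Lambda_1^2m^{-2a}.\tag{6}$$
We take $\Lambda_1\ge\sup|\Phi'|$. In the linear case, $\Lambda_1=O_{r,q}(k\cdot k^r)$.

Fix $m\in\{1,2,4,\dots,M\}$, and put
$$D_l=\psi_l^m-\psi_l^{m/2},\qquad Y_l=D_l(x_l)-PD_l,$$
with $\psi_l^{1/2}=0$. By (6), $\mathbb E_{\rm probes}D_l(v)^2\le9\Lambda_1^2m^{-2a}$ for every $x$ and $v$, including $v=x_l$. Therefore
$$\mathbb E\,[Y_l^2+\operatorname{Var}_PD_l]\le45\Lambda_1^2m^{-2a}.\tag{7}$$

Now condition instead on the probes and on $(x_i)_{i\in I}$. The whole sequence $(D_l)_{l\le n}$ is determined by the restriction of $c$ to the at most $2m$ points $(i_t,v_t)$ and $(i_t,*)$ with $t\le m$. So it is one of at most $q^{(2m)^r}$ deterministic sequences. For each of these, the variables $Y_l$ are independent and centred, and they vanish for $l\in I$.

The elementary inequality $e^{u-u^2/2}\le1+u+u^2/2$ holds for all real $u$. For each deterministic sequence and each $\theta>0$, it gives
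$$\mathbb E\exp\Big(\theta\sum_lY_l-\frac{\theta^2}2\sum_l\big(Y_l^2+\operatorname{Var}_PD_l\big)\Big)\le1.$$
By Jensen's inequality, the maximum of the exponent over all these sequences has expectation at most $(2m)^r\log q$. Apply this to the actual sequence, remove the conditioning, and use (7):
$$\mathbb E\sum_lY_l\le\frac{(2m)^r\log q}\theta+23\,\theta n\Lambda_1^2m^{-2a}.$$
Optimizing $\theta$ gives $n^{-1}\mathbb E\sum_lY_l\le O_{r,q}(\Lambda_1m^{r/2-a}n^{-1/2})$.

Since $r/2-a\ge1/2$, these bounds sum geometrically over the dyadic values of $m$. By (6), the remainder $\psi_l-\psi_l^M$ contributes at most $2\Lambda_1M^{-a}$. So the last term of (5) has mean at most
$$O_{r,q}\big(\Lambda_1(M^{r/2-a}n^{-1/2}+M^{-a})\big)=O_{r,q}(\Lambda_1n^{-a/r}).$$
As $a/r=1/(2\cdot r!)$, the induction is complete. ∎

## D Proof of Theorem 3.1

**Step 1: the certificates are optima of networks.** For $\widehat R_\kappa$, use node labels $s\in\{0,1\}$. Replace each average $\operatorname{avg}_zt$ in $\Phi$ by
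$$\frac{\operatorname{avg}_z\big(s(z)\,t\big)}{\max(\operatorname{avg}s,\,1/\kappa)}.$$
When $\operatorname{avg}s\ge1/\kappa$, the new network equals $\Phi$ on the selected subgraph.

Changing one label changes this network by at most $\Lambda_2/n$, for a constant $\Lambda_2$. Subtract the penalty $\Lambda_2(1/\kappa-\operatorname{avg}s)_+$. Any labelling can then be made feasible by selecting more nodes, at a net loss of at most $\Lambda_2/n$. So the optimum is within $\Lambda_2/n$ of $\widehat R_\kappa$.

For $\widehat U_\lambda$, use labels of arity $2$ in $\{0,1\}\times\mathcal A$. Diagonal labels give the features of $G'$. Two nodes with distinct locations are adjacent in $G'$ when both ordered pairs carry the bit $1$. The objective is a smooth network. If $\Phi$ is linear, the objective divided by $1+2\lambda$ is linear of order $\max(k,2)$.

Apply Theorem 3.3 with $G_N\sim\Gamma_S$ as the population, and let $N\to\infty$. The $n$ sampled nodes are distinct with probability $1-o(1)$, and they then induce a copy of $G_n$. Hence
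$$|\mathbb E\widehat R_\kappa(G_n)-\mathbb E\widehat R_\kappa(G_N)|\le\Lambda n^{-1/2}+o(1),\qquad|\mathbb E\widehat U_\lambda(G_n)-\mathbb E\widehat U_\lambda(G_N)|\le\Lambda n^{-1/4}+o(1).$$

**Step 2: the limit of $\mathbb E\widehat U_\lambda(G_N)$ is $U_\lambda$.** Any exchangeable coupling with a target supplies a candidate $G'$. So the lower limit is at least $U_\lambda$.

Conversely, permute $G_N$ and a maximizer $G_N'$ together at random. Pass to a subsequence that attains the upper limit and converges to an exchangeable law $\mathbb L$. By the consequences of (3), the mean objective converges to its value at $\mathbb L$.

Decompose $\mathbb L$ into dissociated laws (Appendix F). The law of $\Gamma_S$ is extreme, so almost every component has first marginal $\Gamma_S$. Its second marginal is dissociated, so it is an RGM $\Gamma_T$. The objective at this component is at most $\Phi(\Gamma_T)-\lambda\Delta(\Gamma_S,\Gamma_T)\le U_\lambda$. Averaging over components proves the claim.

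**Step 3: the limit of $\mathbb E\widehat R_\kappa(G_N)$ is $R_\kappa$.** Given $P_T\le\kappa P_S$, select node $i$ with probability $\kappa^{-1}(dP_T/dP_S)(x_i)$. The selected nodes form a sample from $\Gamma_T$ of size $\mathrm{Bin}(N,1/\kappa)$. Adding $O(\sqrt N)$ nodes in expectation makes the selection feasible. So the lower limit is at least $R_\kappa$.

Conversely, take an exchangeable limit of $G_N$ together with an optimal selection $s$, as in Step 2. Almost every dissociated component is an RGM $(W,P,(f,s))$ in which $(W,P,f)$ represents $\Gamma_S$.

The nonnegative network $(1/\kappa-\operatorname{avg}s)_+$ vanishes along the sequence. So $P(s=1)\ge1/\kappa$ in almost every component. The objective there is $\Phi(W,P_T,f)$ with $P_T=P(\,\cdot\mid s=1)\le\kappa P$, and this is at most $R_\kappa$.

**Step 4: concentration.** Altering one node changes $\widehat R_\kappa$ by at most $\Lambda/n$, and $\widehat U_\lambda$ by at most $3\lambda/n$. Bounded differences and a union bound over $\mathcal H$ finish the proof. ∎

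## E Proof of Theorem 4.1

**Part 1.** A complete bipartite graph with a fraction $p$ of its nodes on one side has Max-Cut density $2p(1-p)$, counting ordered pairs. Take $p=1/4$ and $p=1/4+c_0/\sqrt n$, on a sufficiently large and randomly named vertex set. For small $c_0$, the two sample laws are at total variation distance less than $1/3$. The two densities differ by $\Omega(n^{-1/2})$.

**Part 2.** We write $\|\cdot\|_{\rm rms}$ for the root-mean-square norm.

*A constraint graph.* Put $\delta_0=1/24$. Let $\mathbb F$ be a field of characteristic two and constant size $Q\ge\delta_0^{-2}$, and let $\ell$ be large. A *message* is $w\in\mathbb F^\ell$. A *test* is $t=(a,b)\in\mathbb F^\ell\times\mathbb F$, and $w$ *passes* $t$ if $\langle a,w\rangle=b$.

Encode messages and tests by a $\pm1$ code $E$ of length $O(\ell)$ in which distinct codewords have normalized inner product at most $\delta_0^2$. A random binary Toeplitz generator matrix works, because it sends each nonzero input to a uniform vector. Fast polynomial multiplication gives an encoding circuit of size $\ell\,\mathrm{polylog}\,\ell$.

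Consider the circuit that accepts $(\sigma,\sigma',w,t)$ when $\sigma=E(w)$, $\sigma'=E(t)$ and $w$ passes $t$. Apply the assignment tester of Appendix F. We obtain a constraint graph on a vertex set $Y$, over a constant alphabet $\Sigma_0$, with $m$ edges. After duplicating edges if necessary, $\ell\le m\le\ell\,\mathrm{polylog}\,\ell$.

Let $\mathrm{viol}(\pi)$ be the fraction of edges violated by an assignment $\pi$. There is a constant $c_1\in(0,1)$ with the following property. If $\sigma'=E(t)$ and $\mathrm{viol}(\pi)<c_1$, then $\|\sigma-E(w)\|_{\rm rms}\le\delta_0$ for some $w$ passing $t$. Indeed, the input is close to an accepted one, and the distance of the code forces that input to use the same $t$.

Put $D=|\Sigma_0|+1$. For each edge, represent the label $u$ of its first end by the basis vector $e_u\in\mathbb R^D$. Represent the label of its second end by the sum of the $e_u$ over compatible $u$, padded in the spare coordinate to squared norm $|\Sigma_0|$. Add the two vectors, and concatenate over edges to obtain $\mathbf v(\pi)\in\mathbb R^{mD}$. Then
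$$\|\mathbf v(\pi)\|_2^2=m\big(D+2-2\,\mathrm{viol}(\pi)\big).$$
The entries of $\mathbf v(\pi)$ are bounded. For uniform $J\in\{\pm1\}^{mD}$, the central limit theorem therefore gives, uniformly in $\pi$,
$$m^{-1}\mathbb E|\langle J,\mathbf v(\pi)\rangle|=m^{-1/2}\big(\Psi(\mathrm{viol}(\pi))+o(1)\big).\tag{8}$$
Here $\Psi(u)=\sqrt{D+2-2u}\ \mathbb E|N(0,1)|$. Put $c_2=\Psi(0)-\Psi(c_1)>0$ and $\theta=c_2/2$.

*The populations.* A node has four independent components:

- a pair $X=(i,t)$, with $i$ uniform in $[m]$;
- a vertex $y\in Y$, drawn from the average of the degree distribution and the uniform law on the $\sigma$-bits;
- a uniform $J\in\{\pm1\}^{mD}$;
- a uniform $\zeta\in\{\pm1\}^m$.

In the *null* population, $t$ is uniform. In a *planted* population there are messages $w_1,\dots,w_m$, the vector $a$ is uniform, and $b=\langle a,w_i\rangle$.

*The network.* The atom reads $X$, $y$, $J$ and $\zeta$ from its first, second, third and fourth variables. It uses three separate label coordinates:

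- $\pi_X(y)\in\Sigma_0$, on the pair $(1,2)$;
- $\tau_X(J)\in\{\pm1\}$, on the pair $(1,3)$;
- $g(y,\zeta)\in\{\pm1\}$, on the pair $(2,4)$.

On input bits, $\pi_X(y)$ is read as a sign. On the $\sigma'$-bits it is overridden by $E(t)$. Put $h_i(y)=\mathbb E_\zeta[g(y,\zeta)\zeta_i]$, and choose the atom so that its mean is
$$\mathbb E_X\Big[m^{-1}\mathbb E_J\,\tau_X(J)\langle J,\mathbf v(\pi_X)\rangle+\theta\,\mathbb E_{y\in\sigma\text{-bits}}\,\pi_X(y)h_i(y)\Big].\tag{9}$$

Both terms are sums over $y$, and each summand is at most a constant times the probability of $y$. So a bounded atom exists, and scaling it into $[-1,1]$ changes only constants. Labels that depend on the unused components do no better. To see this, fix those components at random, separately for each of the four variables, which preserves the mean.

*Planted value.* Take satisfying assignments $\pi_X$ with $\sigma=E(w_i)$, the best $\tau_X$, and $g(y,\zeta)=\operatorname{sign}\sum_iE(w_i)_y\zeta_i$. Then
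$$E(w_i)_y\,h_i(y)=m^{-1}\mathbb E\Big|\sum_j\zeta_j\Big|\ge\frac1{2\sqrt m}.$$
By (8), the optimum of (9) is at least $m^{-1/2}(\Psi(0)+\theta/2-o(1))$.

*Null value.* Fix any labelling. Bessel's inequality gives $\sum_ih_i(y)^2\le1$. So $H_i=\sqrt m\,\|h_i\|_{\rm rms}$, with the norm taken over the $\sigma$-bits, satisfies $\mathbb E_iH_i^2\le1$.

Call $X$ *bad* if $\mathrm{viol}(\pi_X)\ge c_1$, and let $p$ be the probability that $X$ is bad. In units of $m^{-1/2}$, the bad $X$ lose at least $c_2p$ in the first term of (9). They gain at most $\theta\sqrt p$ in the second. Their net gain is at most $\theta^2/(4c_2)=\theta/8$.

Now fix $(i,a)$. The values of $b$ for which $X$ is not bad correspond to distinct messages. The sum of their vectors $\sigma$ therefore has rms norm at most
$$\sqrt{Q+Q^2\delta_0^2}+Q\delta_0\le3\delta_0Q.$$
After averaging, these $X$ gain at most $3\delta_0\theta\,\mathbb E_iH_i\le\theta/8$. Hence the optimum of (9) is at most $m^{-1/2}(\Psi(0)+\theta/4+o(1))$.

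*Indistinguishability.* Take $n=\lfloor m\ell/4\rfloor$, and choose the planted messages independently and uniformly. With probability $1-o(1)$, each $i$ occurs at most $\ell/2$ times in the sample, and its vectors $a$ are linearly independent. On this event, the values $b$ are independent and uniform under both laws. So the total variation distance between the two samples is $o(1)$.

The optima differ by $\Omega(m^{-1/2})\ge n^{-1/4}/\mathrm{polylog}\,n$, and all masses are at most $2^{-m}\le1/n$. ∎

## F Third-Party Results

**Bounded differences.** Suppose a function of $n$ independent variables changes by at most $c$ when one variable changes. Then it is sub-Gaussian about its mean, with variance proxy $nc^2/4$.

**Rademacher complexity.**

- **(R1)** $\mathfrak r$ is positively homogeneous and subadditive under sums of classes. It is unchanged by negation and by taking the closed convex hull.
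- **(R2)** A union of $M$ classes bounded by $B$ has complexity at most their largest complexity plus $B\sqrt{2\log M}$. This follows from bounded differences.
- **(R3)** If $\varphi$ is $L$-Lipschitz in Euclidean norm on the relevant range, then $\mathfrak r(\varphi(\mathcal F_1,\dots,\mathcal F_p))\le\sqrt2L\sum_i\mathfrak r(\mathcal F_i)$ (Maurer, 2016).
- **(R4)** The empirical law $\hat\mu$ of $b$ independent draws from $\mu$ satisfies $\mathbb E\sup_F(\hat\mu-\mu)F\le2\mathfrak r(\mathcal F)/\sqrt b$. The same bound holds without replacement, by the convex comparison of Hoeffding (1963).

**Aldous–Hoover theorem** (Kallenberg, 2005, Chapter 7). Consider exchangeable laws of infinite graphs with finitely many node and edge colours. Call a law *dissociated* if its restrictions to disjoint node sets are independent. The dissociated laws are the extreme ones, and every exchangeable law is a mixture of them. For simple graphs with node colours, the dissociated laws are exactly the RGMs.

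**Assignment testers** (Dinur, 2007, using Ben-Sasson and Sudan, 2008). There are a constant alphabet and a constant $c>0$ with the following property. Every Boolean circuit of size $S$ has a graph of $S\,\mathrm{polylog}\,S$ binary constraints whose variables include the input bits. Every accepted input extends to an assignment satisfying all the constraints. Any assignment whose input part is at relative Hamming distance $u$ from the accepted inputs violates at least a fraction $cu$ of them.
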